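# On the optimal tuning parameter of a bias corrected density estimator: a short proof for monotone kernels and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of the bandwidth ratio $r$ in the generalized jackknife density estimator. Sakhanenko showed that, for smooth symmetric kernels that are monotone on the half-line, the asymptotically optimal ratio or its reciprocal lies in $(0.3382,1]$. We give a short proof by comparison with the uniform kernel. It needs no smoothness and gives the sharp endpoint $r_*\approx0.4646$. The companion theorem of that paper, that $r=1$ is optimal for a class of kernels supported on the whole line, is false as stated. We give a counterexample and, for absolutely continuous symmetric kernels, a necessary and sufficient condition for $r=1$ to be optimal.

**Key words:** density estimation, generalized jackknife, bandwidth ratio, unimodal kernel

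## 1 Introduction

Let $\hat f_{n,h}(x)=\frac1{nh}\sum_{i=1}^nK\big(\frac{x-X_i}{h}\big)$ be the kernel estimator of a density $f$ from a random sample $X_1,\dots,X_n$. Throughout, a *kernel* is an even function $K\in L^1(\mathbb R)\cap L^2(\mathbb R)$ with integral 1. Schucany and Sommers [5] cancel the leading bias term by combining two bandwidths:

$$\tilde f_{n,r}=\frac{r^2\hat f_{n,h}-\hat f_{n,rh}}{r^2-1},\qquad r>0,\ r\ne1 .$$

Put $R(K;r)=\int K(w)K(w/r)\,dw$ and $R=R(K;1)$. Under the usual smoothness and moment assumptions, the asymptotic mean integrated squared error at the best $h$ is $n^{-8/9}g_K(r)^{8/9}$ times a factor free of $r$, where

$$g_K(r)=\frac{\sqrt r}{(r^2-1)^2}\Big[(r^4+r^{-1})R-2rR(K;r)\Big].\tag{1}$$

Choosing $r$ therefore means minimizing $g_K$. We set $g_K(1)=\liminf_{r\to1}g_K(r)$, which may be infinite.

Jones and Foster [1] treated this problem numerically. The main result of Sakhanenko [4] consists of two statements, established there by one joint argument. In both, $K$ is continuously differentiable and has connected support.

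**(A)** ([4], Theorem 2) If $K$ is monotone on $(0,\infty)$ and $R(K;r)>0$ for $0<r<1$, then $g_K$ attains its minimum at one or more points of $(0.3382,1]$ and at their reciprocals.

**(B)** ([4], Theorem 1) If $K$ has support $\mathbb R$ and $\int K(w/r)[K(w)+wK'(w)]\,dw>0$ for $1<r<3$, then $r=1$ is the only minimum point of $g_K$.

Our purpose is to prove (A) more simply. The argument in [4] differentiates $R(K;r)$ under the integral sign, integrates by parts, and uses the monotonicity of the derivative to exclude zeros of $g_K'$. We keep one idea from it, the concavity of $R(K;\cdot)$, but obtain this directly from the level sets of $K$. Concavity shows that on $(0,1)$ the function $g_K$ is a multiple of the criterion of the uniform kernel minus a nondecreasing function. This gives (A) with fewer hypotheses and the best constant.

No proof of (B) can be given, because it fails for the kernel proportional to $e^{-w^8}$. We replace it by an exact criterion. We know of no proof of (A) other than that in [4], and of no earlier correction of (B).

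The tools are classical. The level set formula is the layer cake representation [3], which here amounts to Khintchine's description of unimodal densities as mixtures of uniform ones [2]. The criterion replacing (B) uses the Mellin transform, written as a Fourier transform in $\log w$.

Section 2 states the results, section 3 discusses them, and section 4 contains the proofs.

## 2 Main results

We call $K$ *absolutely continuous* if it is so on compact subintervals of $(0,\infty)$, and then write $J=\int w^2K'(w)^2dw\in[0,\infty]$. The symmetry and the limit below appear in Proposition 1 of [4]. We prove them anew, so that nothing from [4] is assumed.

**Proposition 1** *(a) For every kernel, $g_K(1/r)=g_K(r)$, the function $g_K$ is continuous away from 1, and it attains its minimum over $(0,\infty)$.*

*(b) If $K$ is absolutely continuous, then $g_K(1)=\lim_{r\to1}g_K(r)=\frac32R+\frac14J$.*

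Let $r_*\approx0.4646$ be the unique zero in $(0,1)$ of

$$P(r)=r^6+r^5-2r^4-2r^3+8r^2-r-1 .$$

This number appears numerically in Table 2 of [4] as the optimal ratio for the uniform kernel. Our main theorem shows that the uniform kernel is the extreme case.

**Theorem 1** *Let $K$ be a kernel that is monotone on $(0,\infty)$. Then $g_K$ is strictly decreasing on $(0,r_*]$. Its minimum points are one or more points of $[r_*,1]$ together with their reciprocals. For the uniform kernel they are exactly $r_*$ and $1/r_*$.*

Since $[r_*,1]\subset(0.3382,1]$, Theorem 1 contains (A). The next result disproves (B). It also shows that $r_*$ cannot be improved for smooth kernels.

**Theorem 2** *For even $p\ge2$ let $E_p$ be the kernel proportional to $e^{-w^p}$. Each $E_p$ satisfies all hypotheses of (A) and (B). Moreover:*

*(a) $g_{E_8}(1/2)<g_{E_8}(1)$;*

*(b) if $r_p\in(0,1]$ minimizes $g_{E_p}$, then $r_p\to r_*$ as $p\to\infty$.*

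To decide when $r=1$ is optimal we need one more integral. Put $H=\int w^4K''(w)^2dw$ if $K'$ has a version that is absolutely continuous in the above sense, and $H=\infty$ otherwise.

**Theorem 3** *For an absolutely continuous kernel $K$ the following are equivalent:*

*(a) $r=1$ is a local minimum point of $g_K$;*

*(b) $r=1$ is the only global minimum point of $g_K$;*

*(c) $2H+3J\le30R$.*

Theorem 3 assumes nothing about the sign, monotonicity or support of $K$. Table 1 applies it to five kernels. The biweight kernel lies exactly on the boundary, and $E_4$ is a further counterexample to (B).

| Kernel, up to a constant | $J/R$ | $H/R$ | $(2H+3J)/R$ | Is $r=1$ optimal? |
|---|---|---|---|---|
| normal, $e^{-w^2/2}$ | $3/4$ | $57/16$ | $75/8$ | yes |
| biweight, $(1-w^2)_+^2$ | $1$ | $27/2$ | $30$ | yes |
| $e^{-w^4}$ | $5/4$ | $225/16$ | $255/8$ | no |
| Epanechnikov, $(1-w^2)_+$ | $3/2$ | $\infty$ | $\infty$ | no |
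| triangular, $(1-\lvert w\rvert)_+$ | $1$ | $\infty$ | $\infty$ | no |

Table 1: The criterion of Theorem 3.

The estimator $\tilde f_{n,r}$ has kernel $L_r(u)=[r^2K(u)-r^{-1}K(u/r)]/(r^2-1)$. For differentiable $K$, differentiating the numerator and denominator at $r=1$ gives $L_1(u)=\frac32K(u)+\frac12uK'(u)$. This formula, stated together with (B) in [4], is thus correct. For normal $K$ it gives the fourth order kernel of Wand and Schucany [6].

## 3 Conclusion and discussion

For a monotone kernel it suffices to search for the optimal ratio in $[r_*,1]$, and the endpoint $r_*$ is sharp. For an absolutely continuous kernel, the three integrals $R$, $J$, $H$ decide whether the optimum is $r=1$. In particular, the conclusion of (B) does hold for the normal kernel.

One faulty step in the argument for (B) is display (7) of [4]. It requires $r^6-5r^4+5r^2-4.5r+r^{-1}$ to be negative on $(1,3)$, but this expression is positive at $r=5/2$. Also, Table 2 of [4] reports optimal ratios below $r_*$ for a mollifier and for three unbounded kernels. These kernels are monotone, so by Theorem 1 those entries cannot be correct.

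The nonexistence result in Theorem 3 of [4] remains valid: no kernel minimizes $g_K(1)$ among those satisfying the hypotheses of (B). Scaling is enough to see this. The class contains the normal kernel, so a minimizer $K$ would have $0<g_K(1)<\infty$. But $\frac12K(w/2)$ belongs to the same class and gives half that value.

## 4 Proofs

### 4.1 Proof of Proposition 1

Let $\Delta(r)=\int[K(w/r)-K(w)]^2dw=(1+r)R-2R(K;r)$. Substituting in (1) and using $1-r^2-r^3+r^5=(1-r^2)(1-r^3)$, we get

$$g_K(r)=\frac{1+r+r^2}{\sqrt r\,(1+r)}\,R+\frac{r^{3/2}}{(1+r)^2}\cdot\frac{\Delta(r)}{(1-r)^2}.\tag{2}$$

(a) The symmetry follows from $\Delta(1/r)=\Delta(r)/r$. Dilations act continuously on $L^2$, so $g_K$ is continuous away from 1. At 1 it is lower semicontinuous by definition. By (2) it tends to $\infty$ at $0$ and at $\infty$, so its minimum is attained.

(b) By (2) it suffices to show that $\Delta(r)/(1-r)^2\to J$. Fatou's lemma shows that the lower limit is at least $J$. Minkowski's inequality, applied to $K(w/r)-K(w)=\int_1^{1/r}wK'(sw)\,ds$, gives

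$$\Delta(r)\le J\Big(\int_1^{1/r}s^{-3/2}ds\Big)^2=4(1-\sqrt r)^2J .$$

Hence the upper limit is at most $J$. ∎

### 4.2 Proof of Theorem 1

Since $K$ is monotone on $(0,\infty)$ and has integral 1, it is nonnegative and nonincreasing there. For $y>0$ the set $\{K>y\}$ is thus, up to a null set, an interval centered at 0. Let $\ell(y)$ be its length. Writing $K(w)=\int_0^\infty I(K(w)>y)\,dy$ and using Tonelli's theorem, we obtain

$$R(K;r)=\int_0^\infty\!\!\int_0^\infty\min\{\ell(y),\,r\ell(z)\}\,dy\,dz .$$

Hence $D(r)=R(K;r)-rR$ is concave and nonnegative on $(0,1]$, with $D(1)=0$. It follows that $D(r)/(1-r)$ is nonnegative and nondecreasing on $(0,1)$. For $0<r<1$, formula (1) reads

$$g_K(r)=R\,G(r)-\frac{2\sqrt r}{1-r^2}\cdot\frac{r}{1+r}\cdot\frac{D(r)}{1-r},
\qquad G(r)=\frac{1-2r^3+r^5}{\sqrt r\,(1-r^2)^2}.\tag{3}$$

All three factors of the subtracted term are nonnegative and nondecreasing. So $g_K$ decreases strictly wherever $G$ does. Now

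$$G'(r)=\frac{P(r)}{2r^{3/2}(1-r)^2(1+r)^3}.$$

On $(0,1)$ the derivative of $P(r)/r$ exceeds $(5r^4-6r^2)+(8-4r)\ge-\frac95+4>0$, and $P(0.46)<0<P(0.47)$. Thus $P$ has a single zero $r_*$ there, and $G$ decreases strictly on $(0,r_*]$ and increases strictly on $[r_*,1)$.

Therefore $g_K$ decreases strictly on $(0,r_*]$, and Proposition 1(a) gives the assertion about its minimum points. For the uniform kernel $D=0$, so $g_K=RG$ on $(0,1)$ and $g_K(1)=\infty$. ∎

### 4.3 Proof of Theorem 2

The kernel $K=E_p$ is smooth and positive, and $wK'(w)<0$ for $w\ne0$. For every $r>0$, integration by parts gives

$$\int K(w/r)\,(wK(w))'\,dw=-\frac1r\int wK(w)K'(w/r)\,dw>0 .$$

So the hypotheses of (A) and (B) hold.

(a) If $W$ has density $K^2/R$, then $Z=2W^p$ has the gamma distribution with shape $1/p$ and scale 1. Since $wK'(w)=-pw^pK(w)$, we have $J/R=\frac{p^2}4\mathbb EZ^2=\frac{p+1}4$. Proposition 1(b) gives

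$$g_{E_p}(1)=\frac{25+p}{16}\,R.\tag{4}$$

For $p=8$, formulas (3) and (4) yield

$$g_{E_8}(1/2)\le R\,G(1/2)=\frac{25\sqrt2}{18}R<2R<\frac{33}{16}R=g_{E_8}(1).$$

(b) Put $\gamma_p=g_{E_p}/R(E_p;1)$ and $G(1)=\infty$. A change of variable gives

$$\frac{R(E_p;r)}{R(E_p;1)}=\Big(\frac{1+r^{-p}}2\Big)^{-1/p}.$$

For $r<1$ this decreases to $r$ as $p\to\infty$, by the monotonicity of power means. By (1) and (4), the continuous functions $\gamma_p$ therefore increase to $G$ on $(0,1]$.

By Theorem 1, $r_p\in[r_*,1]$. Let $s$ be a limit point of $(r_p)$. For even $q\le p$,

$$\gamma_q(r_p)\le\gamma_p(r_p)\le\gamma_p(r_*)\le G(r_*).$$

Hence $\gamma_q(s)\le G(r_*)$ for all even $q$. Letting $q\to\infty$ gives $G(s)\le G(r_*)$, so $s=r_*$. ∎

### 4.4 Proof of Theorem 3

If $J=\infty$, then $g_K(1)=\infty$ and all three statements fail. Assume $J<\infty$.

The map $\phi\mapsto\sqrt2\,e^{x/2}\phi(e^x)$ is an isometry from the even functions in $L^2(\mathbb R)$ onto $L^2(\mathbb R)$. Let $k$ be the image of $K$. The same substitution takes $wK'$ to $(\partial_x-\frac12)k$ and $w^2K''$ to $(\partial_x-\frac32)(\partial_x-\frac12)k$, where derivatives of $K$ are taken as distributions on $(0,\infty)$.

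Let $\hat k$ be the unitary Fourier transform of $k$, and put $d\mu=|\hat k(\xi)|^2d\xi$ and $m_j=\int|\xi|^jd\mu$. Plancherel's theorem gives

$$R=m_0,\qquad J=m_2+\tfrac14m_0,\qquad H=m_4+\tfrac52m_2+\tfrac9{16}m_0,\tag{5}$$

where $H$ and $m_4$ are finite or infinite together. It also gives

$$R(K;e^t)=e^{t/2}\int k(x)k(x-t)\,dx=e^{t/2}\int\cos(t\xi)\,d\mu .$$

For $t\ne0$, formula (1) becomes

$$(\cosh2t-1)\,g_K(e^t)=m_0\cosh\frac{5t}2-\int\cos(t\xi)\,d\mu .$$

Subtract $(\cosh 2t-1)g_K(1)$ from both sides and expand the hyperbolic cosines on the right. Proposition 1(b) and (5) give $4g_K(1)=\frac{25}4m_0+m_2$, so the terms of order $t^2$ cancel. We are left with

$$(\cosh2t-1)\,[g_K(e^t)-g_K(1)]=\sum_{j\ge2}\frac{a_jt^{2j}}{(2j)!}-\int\psi(t\xi)\,d\mu,\tag{6}$$

where $a_j=(25/4)^jm_0-4^jg_K(1)$ and $\psi(x)=\cos x-1+x^2/2$. Note that $0\le\psi(x)\le x^4/24$, and that $24\psi(x)/x^4\to1$ as $x\to0$. By (5),

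$$a_2-m_4=\tfrac{225}{16}m_0-4m_2-m_4=15R-\tfrac32J-H .$$

Thus (c) says exactly that $m_4\le a_2$.

Suppose (a) holds. Then (6) is nonnegative for small $t$. Dividing by $t^4/24$ and applying Fatou's lemma as $t\to0$ gives $m_4\le a_2$, which is (c).

Suppose (c) holds. Then $a_2\ge m_4\ge0$. Since $a_{j+1}-4a_j=\frac94(25/4)^jm_0>0$, we have $a_j>0$ for all $j\ge3$. For $t\ne0$ the right side of (6) is therefore at least

$$\frac{(a_2-m_4)t^4}{24}+\sum_{j\ge3}\frac{a_jt^{2j}}{(2j)!}>0,$$

which proves (b). Finally, (b) implies (a). ∎
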